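\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\cone}{\mathrm{Cone}}
\newcommand{\dist}{\mathrm{D}}
\newcommand{\prof}{\vec\sigma}

\title{Optimal Distortion in Linear Social Choice\\ Without Stable Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear social choice, voters and candidates are normalized non-negative
vectors in $\mathbb{R}^d$ and utilities are inner products. Ge, Kehne, and
Vorobeychik proved that a randomized rule which sees the candidate vectors and
the voters' rankings can attain distortion $2\sqrt d$, the optimal order of
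growth. Their proof combines stable lotteries over committees with a
Kullback--Leibler projection. We give a direct proof that uses neither. After
one application of the minimax theorem, the bound follows from an elementary
inequality between two voter vectors that share a ranking. The argument has no
parameters and improves the guarantee to $\sqrt{2d}$. A lottery meeting this
guarantee can be computed by one linear program.
\end{abstract}

\section{Introduction}

A ranking tells us which of two candidates a voter prefers, but not by how
much. A rule that sees only rankings may therefore miss the candidate of
highest total utility, and the largest factor it can lose is its
\emph{distortion} \citep{pr06}. With $m$ candidates and utilities that sum to
one for each voter, the best distortion of a randomized rule is
$\Theta(\sqrt m)$ \citep{bchlps15,ekps24}.

What happens when candidates are numerous but are described by few features?
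\citet{gkv25} study utilities that are linear in a known $d$-dimensional
embedding of the candidates. Their main result (their Theorem~6) is that
distortion $O(\sqrt d)$ is attainable for any numbers of voters and candidates.

The simplest proof we know of is theirs, which adapts that of \citet{ekps24}.
It has four steps. First, there is a \emph{stable lottery} over committees of
size $k$; this is a separate theorem, proved by minimax and sampling
\citep{cjmw20,jmw20}. Second, stability bounds the welfare of a random
committee member up to an additive error. Third, a Kullback--Leibler (KL)
projection of the uniform vector supplies another lottery, which gives every
voter utility at least $1/d$. Finally, the two lotteries are mixed, with
$k=\sqrt d$ chosen so that the second pays for the error of the first.

\paragraph{Summary of contributions.}
We apply minimax to distortion itself. An argument comparable in length to the
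first step alone then proves the whole result, with a better constant
(Theorem~\ref{thm:main} and Table~\ref{tab:compare}). The key observation is
that if two utility functions $u,u'$ with values in $[0,1]$ are consistent with
the same ranking, then for any candidates $a,a'$,
\[
    u(a)\,u'(a')\le u(a')+u'(a).
\]
This inequality takes the place of committees, and its quadratic left side is
the source of the square root. The projection is not needed either. After
minimax, the rule knows the expected average voter $z$, so it can secure average
utility $z^\top z\ge 1/d$.

The rule we analyze is the instance-optimal one, which is computable in
polynomial time (Theorem~\ref{thm:lp}). The particular rule of \citet{gkv25}
plays no part in our proof; for completeness, Appendix~\ref{app:omitted} also
verifies its guarantee. Appendix~\ref{app:elltwo} extends the bound $\sqrt{2d}$
to $\ell^2$ normalization.

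\begin{table}[t]
\centering
\begin{tabular}{l l c}
Proof & Auxiliary constructions & Distortion\\
\hline\hline
\citet{gkv25} & stable lottery, KL projection, their mixture & $2\sqrt d$\\
Theorem~\ref{thm:main} & none & $\sqrt{2d}$\\
\hline
\end{tabular}
\caption{Upper bounds for randomized rules with known candidate embeddings.
Each proof uses minimax once, the first through the existence of stable
lotteries.}
\label{tab:compare}
\end{table}

\paragraph{Further related work.}
We borrow the idea of answering an adversary's mixed strategy with samples from
that same strategy. It underlies the existence proofs for stable lotteries of
\citet{cjmw20} and \citet{jmw20}. The closest use of duality is by
\citet{ekps24}, who apply minimax directly to obtain $O(\log m)$ proportional
fairness, although they use committees for utilitarian welfare.
\citet{nunley26} bounds \emph{additive} distortion through the dual of the
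instance-optimal program.

Instance-optimal rules were computed for unit-sum utilities by \citet{bchlps15}
and \citet{efls24}, and for linear utilities by \citet{gkv25}. \citet{efls24}
note that their rule has distortion $O(\sqrt m)$ and is conceptually simpler
than the stable lottery rule. That bound is inherited from the analysis of
stable lotteries, whereas we prove it directly.

\section{Model and Preliminaries}

We use the model of \citet{gkv25}. There are $n$ voters
$v_1,\dots,v_n\in\mathbb{R}^d$ and a set $C$ of $m$ candidates, also vectors in
$\mathbb{R}^d$. Voter $j$ has utility $v_j^\top c$ for candidate $c$. The model
makes three assumptions.
\begin{itemize}
    \item \textbf{Non-negativity.} No voter or candidate has a negative
    coordinate.
    \item \textbf{Normalization.} Every voter and candidate has $\ell^1$ norm
    $1$.
    \item \textbf{Expressiveness.} Every voter lies in $\cone(C)$, the set of
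    non-negative combinations of candidates.
\end{itemize}
All utilities therefore lie in $[0,1]$. Moreover, if $v_j=\sum_c\alpha_c c$
with $\alpha\ge0$, then summing coordinates gives $\sum_c\alpha_c=1$, so every
voter lies in the convex hull $\ch(C)$.

Voter $j$ reports a ranking $\succ_j$ in order of decreasing utility, breaking
ties arbitrarily. The vectors \emph{consistent} with this report form the set
\[
    \mathcal F_j:=\{v\in\ch(C): v^\top a\ge v^\top b
    \text{ whenever } a\succ_j b\}.
\]
A randomized rule $f$ sees $C$ and the profile $\prof=(\succ_1,\dots,\succ_n)$,
and returns a lottery $p$ in the probability simplex $\Delta_m$. Only profiles
with every $\mathcal F_j$ nonempty can arise. Write
$\bar v:=\frac1n\sum_j v_j$ for the average voter, so that the utilitarian
welfare of $c$ is $n\,\bar v^\top c$. The distortion of $p$ on $\prof$ is
\[
    \dist(p,\prof):=\sup_{v_1\in\mathcal F_1,\dots,v_n\in\mathcal F_n}\;
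    \frac{\max_{a\in C}\bar v^\top a}{\sum_{c\in C}p_c\,\bar v^\top c},
\]
and $\dist(f)$ is the supremum of $\dist(f(\prof),\prof)$ over all instances in
dimension $d$.

\begin{definition}[Instance-Optimal Rule]
The rule $f^*$ returns a lottery $p$ minimizing $\dist(p,\prof)$.
\end{definition}

The minimum is attained because the sublevel sets of $\dist(\cdot,\prof)$ are
closed subsets of $\Delta_m$. Our only tool is the minimax theorem, in the
following textbook form.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $S\subseteq\mathbb{R}^m$ be nonempty. If every finite convex combination of
points of $S$ has a non-negative coordinate, then some $p\in\Delta_m$ satisfies
$p^\top x\ge0$ for all $x\in S$.
\end{lemma}
\begin{proof}
The convex set $\ch(S)$ misses the open negative orthant, so some $p\ne0$ has
$p^\top x\ge p^\top y$ for all $x\in S$ and all $y$ in that orthant. Sending a
coordinate of $y$ to $-\infty$ gives $p\ge0$, and sending $y$ to $0$ gives
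$p^\top x\ge0$. Rescale $p$.
\end{proof}

\paragraph{Special case: unit-sum utilities.}
If $C$ is the standard basis $\{e_1,\dots,e_d\}$, then $m=d$ and a voter is an
arbitrary list of non-negative utilities with sum one.

\section{Randomized Rules}

The unit-sum case already limits what any rule can achieve.

\begin{theorem}[after \citealp{bchlps15}]\label{thm:lower}
For $d\ge4$, every randomized rule $f$ has
$\dist(f)\ge\lfloor\sqrt d\rfloor-1$.
\end{theorem}

The construction is recalled in Appendix~\ref{app:omitted}. We now prove the
upper bound.

\begin{theorem}\label{thm:main}
For every candidate set and every profile, some lottery has distortion at most
$\sqrt{2d}$. That is, $\dist(f^*)\le\sqrt{2d}$.
\end{theorem}

\begin{proof}
Call $(v_1,\dots,v_n,a)$ a \emph{scenario} if $v_j\in\mathcal F_j$ for all $j$
and $a\in C$. We apply Lemma~\ref{lem:minimax} to the vectors
$\bigl(\sqrt{2d}\;\bar v^\top c-\bar v^\top a\bigr)_{c\in C}$, one for each
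scenario. It then suffices to show that every random scenario with finite
support satisfies
\begin{equation}\label{eq:goal}
    \ev[\bar v^\top a]\le\sqrt{2d}\,M,
    \qquad\text{where } z:=\ev[\bar v]
    \text{ and } M:=\max_{c\in C}z^\top c.
\end{equation}
Since $z$ lies in $\ch(C)$ and its $d$ coordinates sum to one,
\begin{equation}\label{eq:floor}
    M\ge z^\top z\ge 1/d.
\end{equation}

Let $(v'_1,\dots,v'_n,a')$ be an independent copy of the scenario. For every
voter $j$,
\begin{equation}\label{eq:swap}
    (v_j^\top a)\,({v'_j}^{\top}a')\le v_j^\top a'+{v'_j}^{\top}a.
\end{equation}
Indeed, all four utilities lie in $[0,1]$, and both $v_j$ and $v'_j$ are
consistent with $\succ_j$. If $a'\succ_j a$ or $a'=a$, the left side is at most
$v_j^\top a\le v_j^\top a'$. Otherwise it is at most
${v'_j}^{\top}a'\le{v'_j}^{\top}a$.

By independence, taking expectations in \eqref{eq:swap} gives
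$\bigl(\ev[v_j^\top a]\bigr)^2\le2\,\ev[v_j]^\top\ev[a]$. Using convexity of
the square, then this bound, and finally \eqref{eq:floor},
\[
    \bigl(\ev[\bar v^\top a]\bigr)^2
    \le\frac1n\sum_{j=1}^n\bigl(\ev[v_j^\top a]\bigr)^2
    \le2\,z^\top\ev[a]
    \le2M
    \le2d\,M^2 .
\]
Taking square roots gives \eqref{eq:goal}.
\end{proof}

The assumptions of the model enter only through \eqref{eq:floor} and the range
$[0,1]$ of the utilities. The proof therefore also covers the \emph{balanced}
utilities of \citet{ekps24}, which lie in $[0,1]$ and sum to at least one for
each voter. Taking $C$ to be the standard basis, $M$ is the largest coordinate
of $z$ and is at least $1/m$. This gives distortion $\sqrt{2m}$ for unit-sum,
unit-range, and approval utilities.

\section{Optimizing Distortion}

The lottery in Theorem~\ref{thm:main} can be found efficiently. We dualize the
adversary's problem, as \citet{bchlps15} do for unit-sum utilities. The result
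parallels Theorem~11 of \citet{gkv25}, except that our sets $\mathcal F_j$
include the expressiveness constraint.

\begin{theorem}\label{thm:lp}
The rule $f^*$ can be computed by a linear program with $O(nm^2)$ variables and
constraints, and hence in polynomial time for rational embeddings.
\end{theorem}

\begin{proof}
Let $\hat c:=\sum_{b\in C}p_b\,b$. For $\beta>0$, we have
$\dist(p,\prof)\le1/\beta$ exactly when
\[
    \sum_{j=1}^n\min_{v\in\mathcal F_j}v^\top(\hat c-\beta a)\ge0
    \qquad\text{for all }a\in C.
\]
Let the $m-1$ columns of $G_j$ be the differences $b-b'$, where $j$ ranks $b$
immediately above $b'$. Then $\mathcal F_j=\{v\in\ch(C):G_j^\top v\ge0\}$ is a
nonempty polytope, and linear programming duality gives, for any
$y\in\mathbb{R}^d$,
\[
    \min_{v\in\mathcal F_j}v^\top y
    =\max_{\lambda\ge0}\,\min_{c\in C}\,c^\top(y-G_j\lambda).
\]
An optimal lottery is thus obtained by maximizing $\beta$ over $p\in\Delta_m$,
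$\lambda_{aj}\in\mathbb{R}^{m-1}_{\ge0}$, and $t_{aj}\in\mathbb{R}$, subject to
\[
    \sum_{j=1}^n t_{aj}\ge0\quad(a\in C),\qquad
    t_{aj}\le c^\top(\hat c-\beta a-G_j\lambda_{aj})
    \quad(a,c\in C,\ 1\le j\le n).\qedhere
\]
\end{proof}

\section{Conclusion}

With known candidate embeddings, the optimal randomized distortion lies between
$\lfloor\sqrt d\rfloor-1$ and $\sqrt{2d}$, and the upper bound comes from
comparing two independent draws of the adversary's strategy. We have not
determined the exact leading constant. Nor does the proof give $O(\sqrt d)$ for
unknown embeddings, since \eqref{eq:floor} needs all scenarios to share the
same candidate vectors. For that setting \citet{gkv25} prove an $O(d)$ bound.

\begin{thebibliography}{9}

\bibitem[Boutilier et~al.(2015)]{bchlps15}
Boutilier, C.; Caragiannis, I.; Haber, S.; Lu, T.; Procaccia, A.~D.; and
Sheffet, O. 2015.
Optimal Social Choice Functions: A Utilitarian View.
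\emph{Artificial Intelligence}.

\bibitem[Cheng et~al.(2020)]{cjmw20}
Cheng, Y.; Jiang, Z.; Munagala, K.; and Wang, K. 2020.
Group Fairness in Committee Selection.
\emph{ACM Transactions on Economics and Computation}. arXiv:1905.04438.

\bibitem[Ebadian et~al.(2024a)]{efls24}
Ebadian, S.; Filos-Ratsikas, A.; Latifian, M.; and Shah, N. 2024a.
Computational Aspects of Distortion.
In \emph{AAMAS}. arXiv:2611.05257.

\bibitem[Ebadian et~al.(2024b)]{ekps24}
Ebadian, S.; Kahng, A.; Peters, D.; and Shah, N. 2024b.
Optimized Distortion and Proportional Fairness in Voting.
\emph{ACM Transactions on Economics and Computation}. arXiv:2205.15760.

\bibitem[Ge et~al.(2025)]{gkv25}
Ge, L.; Kehne, G.; and Vorobeychik, Y. 2025.
Optimized Distortion in Linear Social Choice.
arXiv:2510.20020.

\bibitem[Jiang et~al.(2020)]{jmw20}
Jiang, Z.; Munagala, K.; and Wang, K. 2020.
Approximately Stable Committee Selection.
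In \emph{STOC}. arXiv:1910.14008.

\bibitem[Nunley(2026)]{nunley26}
Nunley, J. 2026.
Four Ranks Suffice for Optimal Additive Distortion.
arXiv:2612.27412.

\bibitem[Procaccia and Rosenschein(2006)]{pr06}
Procaccia, A.~D.; and Rosenschein, J.~S. 2006.
The Distortion of Cardinal Preferences in Voting.
In \emph{International Workshop on Cooperative Information Agents}.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:omitted}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the construction of \citet{bchlps15}, with a specific completion of the
rankings. Let $C=\{e_1,\dots,e_d\}$ and $n=\lfloor\sqrt d\rfloor$. Voter $i$
ranks $e_i$ first, then $e_{n+1},\dots,e_d$, then the rest. Given a lottery,
let $s$ be its mass on $e_1,\dots,e_n$, and choose $j\le n$ so that $e_j$ has
mass at most $s/n$. Set $v_j=e_j$. For $i\ne j$, let $v_i$ be uniform on the
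coordinates $i,n+1,\dots,d$, of which there are $d-n+1\ge n(n-1)$.

Then $e_j$ has welfare $1$, every other $e_i$ with $i\le n$ has welfare at most
$\frac1{n(n-1)}$, and each remaining candidate has welfare at most $\frac1n$.
The expected welfare is at most
$\frac sn+\frac1{n(n-1)}+\frac{1-s}n=\frac1{n-1}$.
\end{proof}

\paragraph{The linear stable lottery rule.}
Let $k=\lceil\sqrt d\rceil$. The rule $f_{\mathrm{LSLR}}$ of \citet{gkv25}
starts from a given stable lottery. This is a random committee $W$ of size $k$
such that, for each $a\in C$, in expectation at most $n/k$ voters rank $a$
above all of $W$. With probability $\frac12$ the rule picks a uniform member of
$W$. Otherwise it uses a lottery whose mean is the KL projection $y$, the point
of $\ch(C)$ maximizing $\sum_i\ln y^i$. Here superscripts denote coordinates,
and coordinates that vanish on all of $C$ are omitted. The proof below is a
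condensed form of theirs.

\begin{proposition}
$\dist(f_{\mathrm{LSLR}})\le2\lceil\sqrt d\rceil$.
\end{proposition}
\begin{proof}
The derivative of $\sum_i\ln y^i$ in the direction $\bar v-y$ is non-positive,
so $\sum_i\bar v^i/y^i\le d$. Jensen's inequality with weights $\bar v^i$ then
gives $\bar v^\top y\ge1/d\ge1/k^2$. For each $a\in C$ and each voter $j$,
\[
    v_j^\top a\le\sum_{c\in W}v_j^\top c
    +\mathbf 1[\,j\text{ ranks $a$ above all of }W\,].
\]
Let $x:=\frac1k\ev\sum_{c\in W}c$. Averaging over $j$ and $W$ gives
$\bar v^\top a\le k\,\bar v^\top x+\frac1k\le 2k\,\bar v^\top\frac{x+y}2$, and
$\frac{x+y}2$ is the mean of the rule's lottery.
\end{proof}

\section{Results Under $\ell^2$ Normalization}\label{app:elltwo}

\citet{gkv25} also give an $O(\sqrt d)$ bound when voters and candidates have
$\ell^2$ norm $1$. Here $\mathcal F_j$ consists of the unit vectors in
$\cone(C)$ that are consistent with $\succ_j$.

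\begin{theorem}
Under $\ell^2$ normalization, $\dist(f^*)\le\sqrt{2d}$.
\end{theorem}
\begin{proof}
Utilities still lie in $[0,1]$, so we need only check that $M\ge1/d$ in the
proof of Theorem~\ref{thm:main}. Write $z=\sum_c\alpha_c c$ with $\alpha\ge0$.
Every voter and candidate has $\ell^1$ norm at least $1$, and this norm is
additive on non-negative vectors. Hence $\|z\|_1\ge1$ and
$\|z\|_1\ge\sum_c\alpha_c$, and so
\[
    M\|z\|_1\ge\sum_c\alpha_c\,z^\top c=z^\top z
    \ge\frac{\|z\|_1^2}{d}\ge\frac{\|z\|_1}{d}.\qedhere
\]
\end{proof}

\end{document}
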